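# Optimal Anchor Approximation with Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a softmax head can approximate a truncated linear function when its $p$ values, or *anchors*, are fixed numbers in the range of that function. The known construction has error $O(1/p)$. We give a formula for the optimal error of every anchor set, up to factors logarithmic in that error. Equally spaced anchors cannot beat order $1/p$ with any keys, whereas the best anchors attain $e^{-\pi\sqrt p}$ up to powers of $p$. More generally, a continuous piecewise analytic target needs $\frac{\kappa}{2\pi^2}\log^2(1/\epsilon)$ anchors to leading order. The constant $\kappa$ depends only on how the target touches the ends of the anchor range, and kinks elsewhere contribute nothing. For coordinatewise truncation in dimension $d$, a layer of $H$ heads needs $\Theta(\log^{2d/H}(1/\epsilon))$ anchors per head whenever $H$ divides $d$. The lower bounds allow arbitrary keys and temperatures.

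## 1 Introduction

We study how much accuracy softmax attention can extract from a fixed list of values. Hu et al. [1] build their universality theory on one primitive. They spread $p$ anchors evenly over the range of a truncated linear function, store them as values, and let a sharp softmax select the nearest one. The error is $O(1/p)$ for one head and $O(1/(nH))$ for $H$ heads on $n$ tokens. Since the anchors lie in the target's range, so does the output of a head, at every input.

Nothing forces the anchors to be evenly spaced or the softmax to be sharp. We therefore ask:

> If the anchors must lie in the range of the target, where should they go, and how small can the error be?

The answer is governed by the two ends of the range. To follow a target down to level $\epsilon$, a head needs about $\log^2(t/\epsilon)/(2\pi^2)$ anchors below each level $t$, and likewise at the top. We prove that this condition is both necessary and sufficient, up to powers of $\log(1/\epsilon)$ in the error.

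**Contributions.**

- **The Optimal Error of Every Anchor Set.** Theorem 3.1 expresses the optimal error through the distances from the anchors to the ends of the range. The rate $O(1/p)$ of [1] is optimal for uniform anchors. Moving the anchors improves it to $p^{O(1)}e^{-\pi\sqrt p}$, and the constant $\pi$ is sharp.
- **Extrema Set the Cost.** Theorem 3.2 gives the number of anchors, with its leading constant, for every continuous piecewise analytic target. The parabola $4x(1-x)$ on $[0,1]$ needs order $\log^2(1/\epsilon)$ anchors. A piecewise linear target that stays strictly inside the anchor range needs only $O(\log(1/\epsilon))$.
- **Heads Enter in the Exponent.** For the $d$-dimensional truncation and $H$ dividing $d$, the optimal error is $\exp(-\Theta(n^{H/(2d)}))$ (Theorem 3.3). The relevant resource is $n^H$ rather than $nH$.
- **A Lower-Bound Technique.** A head is a ratio of two unknown exponential sums. We use the Schur product theorem to eliminate both, leaving a matrix that depends only on the function computed (Lemma B.1).

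**Roadmap.** Section 2 defines the model, and Section 3 states the results with proof sketches. Appendix B develops the tools, and Appendix C contains the full proofs.

**Related Work.** Appendix A compares our results with earlier work and identifies the ideas we borrow.

## 2 Preliminaries

**Notation.** Logarithms are natural. We write $C,c$ for positive constants that may change from line to line. For a positive definite matrix $G$, put $\|z\|_G^2=z^\top Gz$. The vector $e_i$ is the $i$-th standard basis vector. The Laplace transform of a measure $\sigma$ is $\hat\sigma(x)=\int e^{-\lambda x}\,d\sigma(\lambda)$. The truncated linear function is
$$T(x)=\mathrm{Range}_{[0,1]}(x)=\min\{1,\max\{0,x\}\}.$$

**Definition 2.1 (Anchor Head).** A *head* with anchors $v_1,\dots,v_p$, keys $\theta_k\in\mathbb R^d$ and weights $\omega_k>0$ is the function
$$F(x)=\frac{P(x)}{Z(x)},\qquad P(x)=\sum_{k=1}^p v_k\omega_ke^{\theta_k^\top x},\qquad Z(x)=\sum_{k=1}^p\omega_ke^{\theta_k^\top x}.$$
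Anchors may repeat. Keys and weights are unrestricted, so they absorb any temperature.

This is the form of the heads built in [1, Theorems 3.1 and 3.2]. Conversely, on $p$ tokens with the embedding $[X;I_p]$ used there, we can choose $Q=[X;\mathbf 1^\top]$, $K_{:,k}=(\theta_k,\log\omega_k)$ and $V_{:,k}=v_k$. Column $i$ of $V\,\mathrm{Softmax}(K^\top Q)$ is then $F(x_i)$.

Approximating $\mathrm{Range}_{[a,b]}(w^\top x+t)$ with $w\ne0$ and anchors in $[a,b]$ reduces to approximating $T$ on $\mathbb R$, with the error scaled by $b-a$. For upper bounds, compose with an affine map. For lower bounds, restrict to a line. We therefore take $d=1$ until Section 3.3.

## 3 Main Theory

### 3.1 Anchor Placement Decides the Rate: From $1/p$ to $e^{-\pi\sqrt p}$

Fix anchors $0\le v_1\le\dots\le v_p\le1$. Let $E(v)$ be the infimum of $\sup_{\mathbb R}|F-T|$ over all keys and weights.

**Theorem 3.1 (Optimal Error of Every Anchor Set).** Put
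$$\Delta_k=\max\{v_k,\,1-v_{p+1-k}\},\qquad \delta=\max_{1\le k\le p}\Delta_ke^{-\pi\sqrt{2k}},\qquad L=\log(1/\delta).$$
With an absolute constant $C$,
$$\delta L^{-6}\ \le\ \max_k\frac{\Delta_ke^{-\pi\sqrt{2k}}}{14k^3}\ \le\ E(v)\ \le\ C\,\delta L^{12}.$$

**Corollary 3.1.1 (Uniform and Optimal Anchors).**

1. For $p\ge2$ and $v_k=(k-1)/(p-1)$, we have $E(v)=\Theta(1/p)$.
2. For every $p$,
$$c\,p^{-3}e^{-\pi\sqrt p}\le\inf_vE(v)\le C\,p^{6}e^{-\pi\sqrt p}.$$
The upper bound holds with $\lfloor p/2\rfloor$ anchors equal to $0$ and the rest equal to $1$.

**Remark 3.1 (Other Grids).** Chebyshev anchors give $p^{-2}$ up to logarithms. The rate $p^{O(1)}e^{-\pi\sqrt p}$ needs exponential clustering at both ends, and $\Delta_k\le e^{\pi\sqrt{2k}-\pi\sqrt p}$ for all $k$ suffices.

*Proof Sketch.*

**Step 1: Count Anchors by Positivity.** The matrix $[P(y_i+y_j)]$ is positive semidefinite. If the $k\times k$ matrix $[1/F(y_i+y_j)-1/t]$ is positive definite, the entrywise product of the two is also positive definite. This forces $k$ anchors below $t$.

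**Step 2: Compare with a Cauchy Matrix.** Since $F(x)\approx x$, the second matrix is close to $[1/(y_i+y_j)-1/t]$. Points with $\log y_i=\pi\sqrt{2i}+\mathrm{const}$ keep it positive definite under the perturbation.

**Step 3: Construct a Head.** We build positive exponential sums $Z_0\approx1/x$ and $Z_1\approx1/(1-x)$ by Gaussian quadrature, so that $Z_1/(Z_0+Z_1)\approx x$. Anchors other than $0$ and $1$ perturb the measure being discretized. A fixed-point argument absorbs the perturbation.

Appendix C.1 gives the proof. ∎

### 3.2 Piecewise Analytic Targets Pay for Extrema

The two kinks of $T$ lie at the ends of its range, so Theorem 3.1 does not tell us which feature causes the cost. We now separate them.

Let $I$ be a compact interval and $f:I\to[0,1]$ be continuous. Call $f$ *piecewise analytic* if $I$ splits into finitely many closed intervals, from each of which $f$ extends analytically to a complex neighborhood.

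**Definition 3.1 (Contact Index).** A *contact* consists of a point $\xi$ with $f(\xi)\in\{0,1\}$ and a side of $\xi$ within $I$ on which $f$ is not locally constant. On that side,
$$|f(\xi\pm x)-f(\xi)|=x^\alpha g(x),$$
where $g$ is analytic, $g(0)>0$, and $\alpha\ge1$ is an integer. The *contact index* $\kappa(f)$ is the sum of $1/\alpha$ over the finitely many contacts.

Let $N(f,\epsilon)$ be the least number of anchors in $[0,1]$ with which a head achieves $\sup_I|F-f|\le\epsilon$.

**Theorem 3.2 (Anchor Complexity of Piecewise Analytic Functions).** Let $f$ be as above and $L=\log(1/\epsilon)$. As $\epsilon\to0$,
$$N(f,\epsilon)=\frac{\kappa(f)}{2\pi^2}L^2+O(L\log L).$$
If $\kappa(f)=0$, then $N(f,\epsilon)=O(L)$. The implied constants depend on $f$.

| Target | Interval | $\kappa$ | Anchors needed |
|---|---|---|---|
| $T(x)$ | $[-1,2]$ | $2$ | $\sim L^2/\pi^2$ |
| $4x(1-x)$ | $[0,1]$ | $3$ | $\sim 3L^2/(2\pi^2)$ |
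| $\lvert x\rvert$ | $[-1,1]$ | $4$ | $\sim 2L^2/\pi^2$ |
| $(1+\lvert x\rvert)/3$ | $[-1,1]$ | $0$ | $O(L)$ |

**Remark 3.2 (Comparison with Rational Functions).** Rational approximation of $|x|$ needs degree of order $L^2$, and rescaling the target does not help [2, 3]. A softmax head joins two pieces without using any extra anchor, because it can separate their keys by an arbitrarily large amount.

*Proof Sketch.* For the upper bound, a contact of order $\alpha$ requires a quadrature for $x^{-\alpha}$ with about $L^2/(2\pi^2\alpha)$ nodes. The rest of $I$ splits into $O(\log L)$ intervals, each costing $O(L)$ anchors. For the lower bound, we extend the Cauchy matrix argument to order $\alpha$. We then show that different contacts use disjoint sets of keys, so their costs add. Appendix C.2 gives the proof. ∎

### 3.3 $H$ Heads on $n$ Tokens Are Worth $n^H$ Anchors

Apply $T$ to each coordinate of $x\in\mathbb R^d$. Let $E_d(n,H)$ be the infimum of
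$$\sup_{x\in\mathbb R^d}\Big\|\sum_{h=1}^HF_h(x)-T(x)\Big\|_\infty$$
over heads $F_1,\dots,F_H$, each with $n$ anchors in $[0,1]^d$.

**Theorem 3.3 (Heads versus Tokens).** Let $m=\lfloor n^{H/d}\rfloor+1$. For all $d,n,H\ge1$,
$$E_d(n,H)\ge m^{-2d}e^{-2\pi\sqrt{dm}}.$$
If $H$ divides $d$, then also
$$E_d(n,H)\le Cm^6e^{-\pi\sqrt m}.$$
Hence, for fixed $d$ and $H$ dividing $d$, error $\epsilon$ requires and is achieved by $n=\Theta(\log^{2d/H}(1/\epsilon))$.

The lower bound already holds on $[0,1]^d$, where the target is the identity, and it allows nonnegative anchors of any size. It therefore applies to coordinatewise ReLU as well.

*Proof Sketch.* A sum of $H$ heads is one head with $n^H$ anchors. Evaluate its normalizer on pairwise sums of points from a grid of size $m^d$. The resulting matrix approximately satisfies one Lyapunov inequality for each coordinate, and these inequalities force it to have full rank. For the upper bound, each head handles $d/H$ coordinates. Appendix C.3 gives the proof. ∎

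## 4 Discussion and Conclusion

For a truncated linear target, nearest-anchor selection is optimal up to a constant on a uniform grid. With well-placed anchors, the number required drops from $\Theta(1/\epsilon)$ to $(1+o(1))\log^2(1/\epsilon)/\pi^2$. What remains of the cost comes from reaching the ends of the anchor range.

**Implications for Softmax Readouts.** Definition 2.1 also describes cross-attention to a fixed memory and soft-argmax regression over fixed bins with affine logits. Keeping the bins inside the target range guarantees valid outputs, and Theorem 3.2 gives the price of this guarantee. Widening the bin range by any fixed margin at both ends makes $\kappa=0$ and reduces the count to $O(\log(1/\epsilon))$.

**Limitations and Future Work.** Our lower bounds concern keys and values that do not depend on the input. Input-dependent values escape them, as the approximation $x/(1+e^{-\beta x})$ of ReLU shows [4]. We do not optimize the size of the keys or the powers of $L$ in Theorem 3.1. We also leave the multi-head rate open when $H$ does not divide $d$. In particular, for $d=1$ and $H>1$ our results give only $e^{-O(n^{H/2})}\le E_1(n,H)\le Cn^6e^{-\pi\sqrt n}$.

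## Appendix A: Related Work

**Attention with Fixed Values.** Anchor selection and its $O(1/p)$ and $O(1/(nH))$ rates are due to Hu et al. [1]. Later constructions use max-affine partitions [5] and softmax partitions of unity [6]. Kratsios et al. [7] use attention to keep outputs inside a constraint set. With anchors in $\{0,1\}$, the logit of a head is a difference of log-sum-exp functions, a class shown to be universal in [8]. To our knowledge, no earlier work determines the optimal error for prescribed anchors or for anchors confined to the target's range.

**Lower Bounds for Fixed Memories.** The closest work is by Usami et al. [9], who study the same head model. They prove that a sum of $d$ sigmoids needs $\prod_hn_h\ge2^d$ anchors, either for exact representation or for error below $1/2$ on all of $\mathbb R^d$. Their bound is attained when $H$ divides $d$. We use their product expansion and their division of coordinates among heads. Their bound does not grow with the accuracy and does not cover approximation on a bounded domain. Theorem 3.3 does both, for a different target.

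**Classical Approximation.** Root-exponential rates go back to Newman [2], and Stahl [3] found the sharp asymptotics for $|x|$. Those bounds do not transfer to heads, whose exponents are free. Square-root spacing of logarithms is the tapered clustering of [10].

Approximating Laplace transforms by exponential sums through interpolation is an established technique [11, 12]. Recent upper and lower bounds appear in [13], which also uses the kernel $\chi$ below. Lemma B.4 adapts this technique, and we claim no novelty for it. Lower bounds for a single exponential sum do not settle our problem, since a head may multiply its numerator and denominator by approximately the same unknown function. Lemma B.1 removes that freedom.

Lemma B.2 is a standard displacement argument [14], and Lemma B.3(iii) is an $L^2$ Markov inequality of the type in [15]. Nacu and Peres [16] proved exponential convergence with Bernstein coefficients in $[0,1]$ for analytic functions with values in $(0,1)$. Lemma B.6 is a local, quantitative version of their result.

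## Appendix B: Additional Theoretical Results

### B.1 Counting Anchors by Positivity

We use the Schur product theorem [17, Section 7.5]. It says that the entrywise product of positive semidefinite matrices is positive semidefinite. The product is positive definite if one factor is positive definite and the other has positive diagonal.

**Lemma B.1 (Anchor Counting).** Let $F$ be a head with nonnegative anchors and let $t\in(0,\infty]$. Suppose that $F(y_i+y_j)>0$ for $i,j\le m$, and that the matrix $[1/F(y_i+y_j)-1/t]$ is positive definite. Then at least $m$ anchors are smaller than $t$.

*Proof.* Put $u_k=(e^{\theta_ky_i})_{i\le m}$. The matrix $[P(y_i+y_j)]=\sum_kv_k\omega_ku_ku_k^\top$ is positive semidefinite with positive diagonal. Its entrywise product with the given matrix is therefore positive definite. This product is
$$[Z(y_i+y_j)-P(y_i+y_j)/t]=\sum_k(1-v_k/t)\,\omega_ku_ku_k^\top.$$
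If fewer than $m$ coefficients were positive, a nonzero vector orthogonal to the corresponding $u_k$ would make the quadratic form nonpositive. ∎

**Lemma B.2 (Contractions).** Let $G$ be positive definite and $D$ be a positive diagonal matrix with $DG+GD\succeq0$. For $y>0$, the matrix $(D-yI)(D+yI)^{-1}$ is a contraction for $\|\cdot\|_G$.

*Proof.* We have $\|(D+yI)z\|_G^2-\|(D-yI)z\|_G^2=2y\,z^\top(DG+GD)z\ge0$. ∎

Define $\chi(u)=\log\coth(|u|/2)=2\sum_{j\text{ odd}}e^{-j|u|}/j$. Termwise integration gives
$$\int_{\mathbb R}\chi=\frac{\pi^2}{2},\qquad\int_0^\infty u\chi(u)\,du=\frac74\zeta(3)<\frac{\pi^2}4.$$
For distinct positive numbers $y_1,\dots,y_m$, put
$$B_i=\prod_{j\ne i}\frac{|y_i-y_j|}{y_i+y_j}=\exp\Big(-\sum_{j\ne i}\chi(\log y_i-\log y_j)\Big).$$

**Lemma B.3 (Cauchy Matrices).** Let $\Gamma=[1/(y_i+y_j)]$, $D=\mathrm{diag}(y_i)$ and $S=\sum_iy_i$. Then $\Gamma$ is positive definite, and for every $z\in\mathbb R^m$:

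- (i) $B_i^2z_i^2\le2y_i\|z\|_\Gamma^2$ for each $i$.
- (ii) $(\sum_iz_i)^2\le2S\|z\|_\Gamma^2$.
- (iii) $\|Dz\|_\Gamma\le2S\|z\|_\Gamma$.
- (iv) If $y_j=\eta\exp(\pi\sqrt{2j/\alpha})$ with $\eta,\alpha>0$, then $B_i^2\ge e^{-\alpha/2}(\eta/y_i)^\alpha$.

*Proof.* The matrix $\Gamma$ is the Gram matrix of the functions $e^{-y_i\lambda}$ in $L^2(0,\infty)$, and $D\Gamma+\Gamma D=\mathbf 1\mathbf 1^\top$. The product over $j\ne i$ of the contractions $(D-y_jI)(D+y_jI)^{-1}$ sends $z$ to $\pm B_iz_ie_i$. This proves (i).

Let $D^*$ be the adjoint of $D$ for the $\Gamma$-inner product. Then $D+D^*$ has quadratic form $(\sum_iz_i)^2$, rank one, and trace $2S$. This proves (ii). In a $\Gamma$-orthonormal basis in which $D$ is triangular, the Frobenius norms satisfy $\|D\|_{\rm F}\le\|D+D^*\|_{\rm F}=2S$. This proves (iii).

For (iv), put $u_j=\pi\sqrt{2j/\alpha}$, so that $j=\alpha u_j^2/(2\pi^2)$. The function $j\mapsto\chi(u_i-u_j)$ is monotone on each side of $i$. Comparing the sum with an integral gives
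$$\sum_{j\ne i}\chi(u_i-u_j)\le\frac{\alpha}{\pi^2}\int_0^\infty\chi(u_i-u)\,u\,du\le\frac{\alpha u_i}{2}+\frac\alpha4,$$
where we used $u\le u_i+(u-u_i)_+$. ∎

### B.2 Positive Quadrature

A nonzero real exponential sum with $N$ terms has at most $N-1$ real zeros, counted with multiplicity. Exponentials therefore form a Chebyshev system, and the following form of Gaussian quadrature applies [18, Chapter II].

*Let $s_1<\dots<s_{2m}$ be real, and let $\sigma$ be a finite positive measure on $[0,b]$ with infinite support. Then there is a measure $\mu$ with $m$ atoms, at points $b>\lambda_1>\dots>\lambda_m>0$ and with masses $\omega_k>0$, such that $\hat\mu(s_j)=\hat\sigma(s_j)$ for all $j$.*

We call $\mu$ the *rule* of $\sigma$. Two measures with at most $m$ atoms that agree at the $2m$ points $s_j$ are equal, by the bound on zeros. Also, $\hat\sigma(s_1)$ bounds the total mass of $\mu$ up to a constant. Passing to convergent subsequences shows that $(\lambda_k,\omega_k)_{k\le m}$ depends continuously on $(\hat\sigma(s_j))_{j\le2m}$.

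Fix integers $\alpha\ge1$ and $m\ge2$. From now on,
$$s_j=\exp(\pi\sqrt{j/\alpha}),\qquad s_*=s_{2m}.$$
Note that $s_1\le e^\pi$ and $s_{j+1}/s_j\le e^\pi$. Constants in this subsection depend only on $\alpha$.

**Lemma B.4 (Quadrature Error).** Let $\sigma$ be as above with $b\le2$, and suppose $\hat\sigma(x)\le2x^{-\alpha}$ for $x>0$. Its rule satisfies
$$\hat\mu(x)\le C\min\{x,s_*\}^{-\alpha}\qquad(x>0),\tag{B.1}$$
$$|\hat\sigma(x)-\hat\mu(x)|\le Cm^{\alpha+2}x^{-2\alpha}\qquad(1\le x\le s_*/m).\tag{B.2}$$

*Proof.* For $x\ge s_1$, (B.1) follows by comparing the decreasing function $\hat\mu$ with its value at the last $s_j\le x$. For $x<s_1$, use $\hat\mu(x)\le e^{2s_1}\hat\mu(s_1)$.

Put $\gamma=1+1/m$ and
$$\Phi(z)=\Big(\frac{z}{1+z/s_*}\Big)^\alpha\big(\hat\sigma(z)-\hat\mu(z)\big).$$
In the sector $|\arg z|<\pi/(2\gamma)$, we have $\operatorname{Re}z\ge|z|/(m+1)$ and $|z/(1+z/s_*)|\le\min\{|z|,s_*\}$. A Laplace transform of a positive measure is bounded at $z$ by its value at $\operatorname{Re}z$. Thus (B.1) gives $|\Phi|\le Cm^\alpha$ in the sector.

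The map $z\mapsto z^\gamma$ sends the sector onto the right half-plane, and $\Phi$ vanishes at every $s_j$. Dividing by the corresponding Blaschke product gives, with $u=\log x$,
$$|\Phi(x)|\le Cm^\alpha\exp\Big(-\sum_{j=1}^{2m}\chi\big(\gamma(u-\log s_j)\big)\Big).$$

To bound the sum from below, replace $\chi(\gamma r)$ by the smaller function $\chi_*(r)=\chi(\gamma\max\{|r|,1/m\})$. This function is even and unimodal, has height at most $\log(2m+1)$, and has integral $\pi^2/2-O(m^{-1}\log m)$. Put $U=\log s_*=O(\sqrt m)$. Since $j=\alpha(\log s_j)^2/\pi^2$, the sum is at least
$$\frac{2\alpha}{\pi^2}\int_0^U\chi_*(u-r)\,r\,dr-2\log(2m+1).$$
The same integral over all of $\mathbb R$ equals $u\int\chi_*=u\pi^2/2-O(1)$. The part over $r<0$ is negative. The part over $r>U$ is $O((U+1)/m)=O(1)$, because $U-u\ge\log m$.

The sum is therefore at least $\alpha u-2\log m-C$, so $|\Phi(x)|\le Cm^{\alpha+2}x^{-\alpha}$. Since $x/(1+x/s_*)\ge x/2$, (B.2) follows. ∎

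The next lemma lets us prescribe the anchors.

**Lemma B.5 (Quadrature with Prescribed Anchors).** Take $\alpha=1$. There is an absolute constant $C_0$ with the following property. If $0\le\nu_k\le e^{\pi\sqrt{2k}}/(C_0m^3)$ for $k\le m$, then there are $1>\lambda_1>\dots>\lambda_m>0$ and $\omega_k>0$ such that
$$\Big|\sum_k\omega_k(x-\nu_k)e^{-\lambda_kx}-1\Big|\le Cm^3\sum_k\omega_ke^{-\lambda_kx}\qquad(0\le x\le s_*/m).$$

*Proof.* **Step 1: Bound the Masses.** Let $\sigma$ have density $\rho$ on $[0,1]$ with $1\le\rho\le2$. We claim that its rule satisfies
$$\omega_k\le C_0m^2e^{-\pi\sqrt{2k}}.\tag{B.3}$$
Taking $x=1/\lambda_k$ in (B.1) gives $\omega_k\le C\max\{\lambda_k,1/s_*\}$. It therefore suffices to prove
$$\lambda_k\le\Lambda:=2m\log(16m)/s_{2k-1}.$$

Suppose not. Then the number $r$ of atoms in $(0,\Lambda)$ is at most $m-k$. Let $N=2r+2$, and take the $N$ largest $s_j$. All of them are at least $s_{2k-1}$. Some nonzero combination $\varphi$ of the corresponding functions $e^{-s_j\lambda}$ has double zeros at those $r$ atoms and a zero at $\Lambda$. These $N-1$ zeros exhaust its real zeros, so we may assume $\varphi\ge0$ on $[0,\Lambda]$ and $\varphi\le0$ on $[\Lambda,\infty)$.

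Now $\int_0^1\varphi\rho=\int\varphi\,d\mu\le0$. Hence $\int_0^\Lambda|\varphi|\le2\int_\Lambda^\infty|\varphi|$, which gives
$$\int_\Lambda^\infty|\varphi|\ge\frac13\int_0^\infty|\varphi|.$$

On the other hand, let $\tau$ be the shift $\tau\varphi(\lambda)=\varphi(\lambda+h)$ with $h=\Lambda/(2m)$. Then $\prod_j(\tau-e^{-s_jh})\varphi=0$, where the product runs over the $N$ chosen exponents, and each $e^{-s_jh}\le1/(16m)$. Expand this identity and integrate over $\lambda\ge0$. Since $Nh\le\Lambda$, we obtain
$$\int_\Lambda^\infty|\varphi|\le\Big[\Big(1+\frac1{16m}\Big)^{2m}-1\Big]\int_0^\infty|\varphi|<\frac13\int_0^\infty|\varphi|.$$
This contradiction proves (B.3).

**Step 2: Find a Fixed Point.** For $(\ell,q)\in[0,1]^m\times[0,1/m]^m$, let $\sigma$ have density $1+\sum_kq_k\mathbf 1_{[\ell_k,1]}$ on $[0,1]$. Map $(\ell,q)$ to $(\lambda_k,\nu_k\omega_k)_{k\le m}$, computed from the rule of $\sigma$. This map is continuous. By (B.3), it sends the box into itself, so Brouwer's theorem gives a fixed point. At that point,
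$$x\hat\sigma(x)=1+\sum_k\nu_k\omega_ke^{-\lambda_kx}-\Big(1+\sum_kq_k\Big)e^{-x}.$$

**Step 3: Bound the Error.** The expression to be estimated equals
$$x\big(\hat\mu(x)-\hat\sigma(x)\big)-\Big(1+\sum_kq_k\Big)e^{-x}.$$
Its absolute value is at most $Cm^3/(1+x)$, by (B.1) for $x\le1$ and by (B.2) for $x\ge1$. Finally, let $s_j$ be the first interpolation point with $s_j\ge x$. Then
$$\hat\mu(x)\ge\hat\sigma(s_j)\ge(1-e^{-1})/s_j\ge c/(1+x).$$ ∎

### B.3 Analytic Pieces and Gluing

**Lemma B.6 (Analytic Pieces).** Let $h$ be analytic in the unit disc and real on $(-1,1)$, with $|h-h(0)|\le M$. Let $R\ge1$ be an integer and $n=2^{15}R$. There is a head with $n+1$ anchors, all within $M$ of $h(0)$, and with keys in $[-n,n]$, such that $|F-h|\le Me^{-R}$ on $[-1/64,1/64]$.

*Proof.* Write $h(\operatorname{artanh}s)=h(0)+\sum_{j\ge1}h_js^j$. Cauchy's estimate on $|s|=1/2$ gives $|h_j|\le M2^j$.

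Let $\zeta_1,\dots,\zeta_n$ be independent signs with mean $s=\tanh x$, and let $\Sigma$ be their sum. The probability that $\Sigma=k$ is proportional to $\binom{n}{(n+k)/2}e^{kx}$. Hence the expectation of any function of $\Sigma$ is a head, whose anchors are the values of that function.

Let $U_j$ be the average of all products of $j$ distinct signs. It is a function of $\Sigma$, with $|U_j|\le1$ and $\mathbb EU_j=s^j$. Put $W=h(0)+\sum_{j=1}^Rh_jU_j$.

Suppose $|\Sigma|\le n/32$ and $j\le R$. Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, on the circle $|z|=16j/n$ we have
$$\prod_i|1+\zeta_iz|\le\exp(j/2+128j^2/n)\le e^j.$$
The coefficient of $z^j$ in $\prod_i(1+\zeta_iz)$ is $\binom njU_j$. Cauchy's estimate and $\binom nj\ge(n/j)^j$ give $|U_j|\le(e/16)^j\le4^{-j}$. Thus $|W-h(0)|\le M$.

Use the anchor $W$ when $|\Sigma|\le n/32$, and $h(0)$ otherwise. For $|x|\le1/64$, Hoeffding's inequality bounds the probability of the second case by $2e^{-n/8192}=2e^{-4R}$. Since $|W-h(0)|\le M2^{R+1}$ always,
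$$|F-h|\le M2^{R+2}e^{-4R}+M\sum_{j>R}32^{-j}\le Me^{-R}.$$ ∎

**Lemma B.7 (Gluing).** Let $f$ be continuous. Suppose finitely many heads approximate $f$ within $\epsilon$ on consecutive compact intervals. Then one head, whose anchor list is the concatenation of theirs, approximates $f$ within $2\epsilon$ on the union.

*Proof.* For two intervals meeting at $\xi$, take
$$\frac{P_1+e^{\beta(x-\xi)}P_2}{Z_1+e^{\beta(x-\xi)}Z_2}.$$
This is a pointwise convex combination of the two heads. Given $\epsilon'>\epsilon$, both heads have error below $\epsilon'$ on a neighborhood of $\xi$. Outside that neighborhood, the combination converges uniformly to the appropriate head as $\beta\to\infty$. So one gluing increases the error by an arbitrarily small amount, and we iterate. ∎

## Appendix C: Proofs of Main Text

### C.1 Proof of Theorem 3.1 and Corollary 3.1.1

**Lower Bound.** Fix $k$ with $t=v_k>0$, and put
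$$\eta=\frac{te^{-\pi\sqrt{2k}}}{4k},\qquad y_i=\eta e^{\pi\sqrt{2i}}\quad(i\le k).$$
Then $S=\sum_iy_i\le t/4$. Suppose a head has error at most
$$\epsilon=\frac{te^{-\pi\sqrt{2k}}}{14k^3}=\frac{2\eta}{7k^2}.$$
Each sum $y_i+y_j$ lies in $[2\epsilon,1]$. Hence $F(y_i+y_j)\ge(y_i+y_j)/2$, and
$$\Big|\frac1{F(y_i+y_j)}-\frac1{y_i+y_j}\Big|\le\frac{2\epsilon}{(y_i+y_j)^2}\le\frac{\epsilon}{2y_iy_j}.$$
By Lemma B.3(i) and (iv) with $\alpha=1$, we have $|z_i|/y_i\le(2e^{1/2}/\eta)^{1/2}\|z\|_\Gamma$. Together with Lemma B.3(ii), this gives
$$\sum_{i,j}z_iz_j\Big(\frac1{F(y_i+y_j)}-\frac1t\Big)\ge\Big(1-\frac{2e^{1/2}}7-\frac12\Big)\|z\|_\Gamma^2.$$
The constant on the right is positive. Lemma B.1 then produces $k$ anchors smaller than $v_k$, which is impossible. So $E(v)\ge v_ke^{-\pi\sqrt{2k}}/(14k^3)$.

Applying the same argument to the head $1-F(1-x)$ gives the bound with $1-v_{p+1-k}$ in place of $v_k$. Finally, an index $k$ attaining $\delta$ satisfies $k\le L^2/(2\pi^2)$, which yields the leftmost inequality.

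**Upper Bound.** Since $E(v)\le1$ and $L>1$, we may assume that $\delta$ is smaller than a suitable absolute constant. Let $m\ge2$ be the largest integer with $\delta e^{\pi\sqrt{2m}}<1/2$. Then
$$m\le L^2,\qquad e^{-\pi\sqrt{2m}}\le2e^\pi\delta.$$
For $k=\lfloor p/2\rfloor+1$ we have $v_k\ge v_{p+1-k}$, so $\Delta_k\ge1/2$. It follows that $m\le\lfloor p/2\rfloor$. The $m$ lowest and $m$ highest anchors therefore have disjoint index sets.

Put $\eta=\max\{C_0,2e^\pi\}\,m^3\delta$, so that $1/\eta\le s_*/m$. Both sequences
$$\nu_k=v_k/\eta,\qquad\nu_k'=(1-v_{p+1-k})/\eta\qquad(k\le m)$$
satisfy the hypothesis of Lemma B.5. Let $(\lambda_k,\omega_k)$ and $(\lambda_k',\omega_k')$ be the resulting parameters. Define a head with normalizer
$$Z(x)=\sum_{k\le m}\omega_ke^{-\lambda_kx/\eta}+\sum_{k\le m}\omega_k'e^{-\lambda_k'(1-x)/\eta},$$
attaching $v_k$ to the $k$-th term of the first sum and $v_{p+1-k}$ to the $k$-th term of the second. Then
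$$\frac{(x-F(x))Z(x)}{\eta}=\sum_k\omega_k\Big(\frac x\eta-\nu_k\Big)e^{-\lambda_kx/\eta}-\sum_k\omega_k'\Big(\frac{1-x}\eta-\nu_k'\Big)e^{-\lambda_k'(1-x)/\eta}.$$
For $x\in[0,1]$, Lemma B.5 puts each sum within $Cm^3Z(x)$ of $1$. Hence
$$|F(x)-x|\le Cm^3\eta\le C\delta L^{12}\qquad(0\le x\le1).$$

The keys and anchors are ordered in the same way. Since $F'$ is their covariance under the attention distribution, $F$ is nondecreasing. Also $0\le F\le1$, so the bound extends to $|F-T|$ on all of $\mathbb R$.

It remains to include the unused anchors. Give them key $0$ and a weight tending to $0$. The sum $Z$ has keys of both signs, so $\inf_{\mathbb R}Z>0$, and the effect of these anchors vanishes uniformly. ∎

**Proof of the Corollary.** For part 1, take $k=2$ in the lower bound. The upper bound is nearest-anchor selection as in [1]: take scores $\beta(2v_kx-v_k^2)$ and let $\beta\to\infty$.

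For part 2, take $k=\lfloor p/2\rfloor+1$, for which $\Delta_k\ge1/2$. This gives $E(v)\ge e^{-\pi\sqrt{p+2}}/(28p^3)$ for every $v$. For the stated anchors in $\{0,1\}$, we have $\delta=\exp(-\pi\sqrt{2\lfloor p/2\rfloor+2})$, and the upper bound follows. ∎

### C.2 Proof of Theorem 3.2

Throughout, $\epsilon$ is small and constants may depend on $f$. Translations, reflections and the substitution $F\mapsto1-F$ preserve the class of heads with anchors in $[0,1]$. When treating one contact, we may therefore assume that
$$f(x)=x^\alpha g(x)\quad\text{on }[0,r],$$
where $g$ is positive on $[0,r]$ and analytic near it. We fix $r$ small enough that $f\le1/2$ on this interval and that the intervals of different contacts have disjoint interiors.

#### Upper Bound

**Step 1: Approximate Near a Contact.** Write $1/f-1=x^{-\alpha}h(x)$, where $h=(1-f)/g$ is analytic and $h(0)>0$. Apply Lemma B.6 on a small disc with $M=h(0)/2$. It gives a head $P_0/Z_0$ with $O(L)$ anchors in $[h(0)/2,3h(0)/2]$ and keys of size $O(L)$, such that
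$$P_0/Z_0=h\cdot(1+O(\epsilon))$$
on a fixed neighborhood of $0$.

Multiply $P_0$ and $Z_0$ by a common exponential so that all keys lie in $[-CL,0]$ and $P_0(0)=1$. Then $c\le P_0,Z_0\le C$ on $[0,1/L]$.

Put $\eta=\epsilon^{1/\alpha}$ and $m=\lceil L^2/(2\pi^2\alpha)\rceil$, so that $s_*\ge1/\eta$. The function $y\mapsto P_0(\eta y)$ is the Laplace transform of a probability measure on $[0,1]$. Let $\sigma$ be the convolution of this measure with the density $\lambda^{\alpha-1}/(\alpha-1)!$ on $[0,1]$. Since $\int_1^\infty\lambda^{\alpha-1}e^{-\lambda y}d\lambda\le(2\alpha-1)!\,y^{-2\alpha}$, we have
$$\hat\sigma(y)\le y^{-\alpha},\qquad\hat\sigma(y)=P_0(\eta y)\big(y^{-\alpha}+O(y^{-2\alpha})\big).$$
Let $\mu$ be the rule of $\sigma$, and put $Z_1(x)=\eta^{-\alpha}\hat\mu(x/\eta)$. By (B.2),
$$Z_1(x)=P_0(x)x^{-\alpha}\big(1+O(m^{\alpha+2}\epsilon x^{-\alpha})\big)\qquad(\eta\le x\le1/m).$$

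The function $F=Z_0/(Z_0+Z_1)$ is a head with $m+O(L)$ anchors in $\{0,1\}$. On the same interval,
$$1/F=(1/f)\big(1+O(m^{\alpha+2}\epsilon x^{-\alpha})\big).$$
Define $x_*$ by $x_*^\alpha=C'm^{\alpha+2}\epsilon$, with $C'$ large enough that the relative errors in the last two displays are at most $1/2$ for $x\ge x_*$. Then $|F-f|\le Cm^{\alpha+2}\epsilon$ on $[x_*,1/m]$.

On $[0,x_*]$, we have $Z_1(x)\ge Z_1(x_*)\ge cx_*^{-\alpha}$. So $F$ and $f$ are both $O(x_*^\alpha)$ there. The error on $[0,1/m]$ is thus $O(L^{2\alpha+4}\epsilon)$.

Running this construction with $\epsilon/L^{2\alpha+5}$ in place of $\epsilon$ gives error at most $\epsilon/2$ on an interval $[0,c/L^2]$. It uses $L^2/(2\pi^2\alpha)+O(L\log L)$ anchors.

**Step 2: Cover the Rest.** There is a constant $c'>0$ such that, for every $x\in(0,r]$, the function $z\mapsto f(x(1+c'z))$ is analytic in the unit disc and stays within $f(x)$ of its central value. Here $f$ denotes the analytic extension from $[0,r]$. Lemma B.6 with $M=f(x)$ gives error $\epsilon/2$ on $[x(1-c'/64),x(1+c'/64)]$, using $O(L)$ anchors in $[0,1]$. We need $O(\log L)$ such intervals to cover $[c/L^2,r]$.

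A piece on which $f$ is constant needs one anchor. What remains of $I$ is a fixed finite union of compact intervals on which $f$ is analytic and $0<f<1$. Lemma B.6 covers these with $O(L)$ anchors in total.

Lemma B.7 joins all the heads and proves the upper bound. If $\kappa=0$, only the last two kinds of interval occur, so the count is $O(L)$.

#### Lower Bound

Let $F$ have $p$ anchors in $[0,1]$ and error at most $\epsilon$. We may assume $p\le L^3$. For a contact in normal form, put
$$\eta=L^9\epsilon^{1/\alpha},\qquad J=[\eta,L^{-3}].$$

**Step 1: Bound the Cost of One Contact.** We claim that any head $\tilde F$ with nonnegative anchors and $|\tilde F-f|\le2\epsilon$ on $J$ has at least $L^2/(2\pi^2\alpha)-O(L\log L)$ anchors.

Take $y_i=\eta\exp(\pi\sqrt{2i/\alpha})$ for $i\le m$, where $m$ is the largest integer with $2y_m\le L^{-3}$. Then all $y_i+y_j$ lie in $J$, and
$$m=\frac{L^2}{2\pi^2\alpha}-O(L\log L),\qquad S=\sum_iy_i\le1/L.$$
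Write $1/g(x)=\sum_{\ell\ge0}a_\ell x^\ell$, with $a_0>0$. Expanding $(y_i+y_j)^\ell$ binomially and applying Lemma B.3(iii) gives
$$\sum_{i,j}\frac{z_iz_j\Gamma_{ij}}{g(y_i+y_j)}\ge\Big(a_0-\sum_{\ell\ge1}|a_\ell|(4S)^\ell\Big)\|z\|_\Gamma^2\ge\frac{a_0}2\|z\|_\Gamma^2.$$
By Lemma B.3(i), the matrix on the left dominates $cB_i^2y_i^{-1}e_ie_i^\top$ for each $i$. Multiply this inequality entrywise by the positive semidefinite matrix $[\Gamma_{ij}^{\alpha-1}]$, and apply Lemma B.3(iv). We obtain
$$G:=\Big[\frac1{f(y_i+y_j)}\Big]\succeq c\,\eta^\alpha y_i^{-2\alpha}e_ie_i^\top\qquad\text{for each }i.$$
Thus $G$ is positive definite, and $|z_i|y_i^{-\alpha}\le C\eta^{-\alpha/2}\|z\|_G$.

Since $f\ge4\epsilon$ on $J$, replacing $f$ by $\tilde F$ changes the $(i,j)$ entry of $G$ by at most $C\epsilon(y_iy_j)^{-\alpha}$. The quadratic form therefore changes by at most
$$C\epsilon m^2\eta^{-\alpha}\|z\|_G^2\le CL^{-5}\|z\|_G^2.$$
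So $[1/\tilde F(y_i+y_j)]$ is positive definite. Lemma B.1 with $t=\infty$ proves the claim.

**Step 2: Assign Keys to Contacts.** Put $\psi(x)=\max_k(\theta_kx+\log\omega_k)$. For each $x$, fix a term attaining the maximum and call its key $\theta(x)$. The function $\theta$ is nondecreasing, since $\theta(x)$ is a subgradient of the convex function $\psi$.

Assign to the contact on $[0,r]$ the index set
$$\mathcal W=\{k:\theta(0)<\theta_k<\theta(r)\}.$$
We make the choice of $\theta(\cdot)$ once for all of $I$. By monotonicity, different contacts then receive disjoint sets. It remains to show that, on $J$, the terms outside $\mathcal W$ can be replaced by $O(L)$ terms.

**Step 3: Delete the Keys Below $\mathcal W$.** Choose $x_0=C\epsilon^{1/\alpha}$ so that $cx^\alpha\le F(x)\le Cx^\alpha$ on $[x_0,r]$. Put
$$b=L^7x_0,\qquad x_1=x_0+b,\qquad x_2=x_0+2b.$$
The function $\log P$ is convex, $\log Z=\log P-\log F$, and $0\le\log Z-\psi\le\log p$. Hence
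$$\psi(x_0)-2\psi(x_1)+\psi(x_2)\ge\log\frac{F(x_1)^2}{F(x_0)F(x_2)}-2\log p\ge(7\alpha-6)\log L-C\ge1.$$
By convexity of $\psi$, it follows that $\theta(x_2)\ge\theta(0)+1/b$.

Every $x\in J$ satisfies $x\ge x_2+3Lb$. Compare a term with $\theta_k\le\theta(0)$ to the term that is largest at $x_2$. The comparison shows that its size at $x$ is at most $e^{-3L}Z(x)$. Deleting all such terms changes $P$ and $Z$ by at most $L^3\epsilon^3Z$ on $J$.

**Step 4: Compress the Keys Above $\mathcal W$.** Compare a term with $\theta_k\ge\theta(r)+6L/r$ to the term that is largest at $r$. For $x\le r/2$, its size is at most $e^{-3L}Z(x)$. Delete these terms too.

For the remaining terms outside $\mathcal W$, put $t_k=\theta_k-\theta(r)\in[0,6L/r)$. By Carathéodory's theorem, we can keep at most $2\lceil L\rceil+2$ of them, with new positive weights, while preserving
$$\sum_k\omega_kt_k^j\quad\text{and}\quad\sum_kv_k\omega_kt_k^j\qquad(0\le j\le\lceil L\rceil).$$
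On $J$ we have $0\le t_kx\le1$. Taylor's theorem shows that $P$ and $Z$ change by at most
$$\frac{2e}{(\lceil L\rceil+1)!}\,e^{\theta(r)x}\sum_k\omega_k=o(\epsilon)Z(x),$$
where the sum runs over this group of terms.

The resulting head has at most $|\mathcal W|+O(L)$ anchors and error at most $2\epsilon$ on $J$. Step 1 gives
$$|\mathcal W|\ge\frac{L^2}{2\pi^2\alpha}-O(L\log L).$$
Summing over the contacts proves the theorem. ∎

### C.3 Proof of Theorem 3.3

**Lower Bound.** Put the $H$ heads over a common denominator, as in [9, Proposition 1]. Their sum is one head $F=P/Z$, indexed by tuples of anchors. For each tuple, the keys add, the weights multiply, and the anchors add. This head has $n^H<m^d$ anchors, all with nonnegative coordinates. Suppose $\|F(x)-x\|_\infty\le\epsilon$ on $[0,1]^d$, with $\epsilon>0$.

Put $\tau=\pi\sqrt{d/m}$ and $y_i=\frac12e^{-(i-1)\tau}$ for $i\le m$. Since $\chi$ decreases on $(0,\infty)$,
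$$-\log B_i\le2\sum_{j\ge1}\chi(j\tau)\le\frac{\pi^2}{2\tau}.$$
For points $a,a'$ of the grid $\{y_1,\dots,y_m\}^d$, define
$$\mathcal K_{aa'}=\frac{Z(a+a')}{\sqrt{Z(2a)Z(2a')}}.$$
This matrix is positive semidefinite, with unit diagonal and entries in $[0,1]$. Its rank is at most $n^H<m^d$, so it is singular.

Let $D_r$ be the diagonal matrix with entries $a_r$, the $r$-th coordinates of the grid points. The matrix $[F_r(a+a')\mathcal K_{aa'}]$ is positive semidefinite, because the $r$-th coordinates of the anchors are nonnegative. It differs from $D_r\mathcal K+\mathcal KD_r$ by at most $\epsilon$ in each entry. Therefore
$$D_r\mathcal K+\mathcal KD_r\succeq-\epsilon m^dI.$$
Put $\gamma=\epsilon m^d/(2y_m)$ and $G=\mathcal K+\gamma I$. Then $G$ is positive definite and $D_rG+GD_r\succeq0$ for every $r$.

Choose $z\in\ker\mathcal K$ with $\|z\|_\infty=1$, and a grid point $a=(y_{i_1},\dots,y_{i_d})$ with $|z_a|=1$. Apply to $z$ all the contractions $(D_r-y_jI)(D_r+y_jI)^{-1}$ with $r\le d$ and $j\ne i_r$. The result is $\pm\big(\prod_rB_{i_r}\big)e_a$. Since $G_{aa}\ge1$, Lemma B.2 gives
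$$e^{-d\pi^2/\tau}\le\prod_rB_{i_r}^2\le\|z\|_G^2=\gamma\|z\|_2^2\le\epsilon m^{2d}e^{m\tau}.$$
By the choice of $\tau$, this says $\epsilon\ge m^{-2d}e^{-2\pi\sqrt{dm}}$.

**Upper Bound.** Corollary 3.1.1 provides a scalar head with $m-1$ anchors and error at most $Cm^6e^{-\pi\sqrt m}$ on $\mathbb R$. Divide the coordinates into $H$ blocks of size $d/H$. For each block, take the product of $d/H$ copies of this head. Its keys and anchors are tuples of the scalar ones, padded with zeros outside the block, and its weights are products.

The attention distribution of this head factorizes. It therefore computes the scalar approximation in each coordinate of its block and zero elsewhere. It uses $(m-1)^{d/H}\le n$ anchors, which we can bring to exactly $n$ by splitting terms. The sum of the $H$ heads has the required error. ∎
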